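# ON THE SHARPNESS OF DISTANCE BOUNDS FOR THE ARNOLDI PROCESS, AND A LINEAR LAW FOR COMPLEX GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far two bounds of Bellalij, Saad and Sadok on the distance from an eigenvector to a Krylov subspace can be improved, for simple eigenvalues and in the absence of breakdown. Their Schur bound, once it is small, is too large by the condition number of the eigenvalue. At step $m$ it is below one for at most $2m-1$ eigenvectors. Any general bound based only on the eigenvalues and the ratios of the eigen-coefficients of the initial vector is below one for at most $m$. We then show what these bounds miss. For complex Gaussian matrices of the elliptic family, the squared distance from every bulk eigenvector decreases asymptotically along a straight line, which reaches zero at an explicit step.

## 1. Introduction

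The convergence of the Arnoldi process is usually studied through the distance $d_m$ from a unit eigenvector to the Krylov subspace of dimension $m$. Bellalij, Saad and Sadok [5] bound this distance in terms of a Schur form of the matrix. They also refine the classical bound [15] that rests on an eigenvector expansion. This paper asks how much is lost in each approach.

Other upper bounds use spectral projectors [3, 17], and the classical bound remains the tool in recent complexity estimates [7]. Exact expressions for $d_m$, which involve the whole eigensystem, are given in [4]. For Hermitian matrices of order $N$, Kuijlaars [13] determined which eigenvalues have converged when $m$ is proportional to $N$. For non-Hermitian Gaussian matrices, Chen, Greenbaum and Trogdon [8] found the limiting GMRES residual for a fixed number of steps and a shift outside the spectrum. We know of no earlier determination of $d_m$ for such matrices in the regime of [13].

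We first give the optimal forms of the two bounds and show that they carry information on fewer than $2m$ eigenvectors each. Our main example shows that much happens to the other eigenvectors. If the matrix has independent standard complex Gaussian entries and the initial vector is fixed, then with high probability

$$d_m^2=\max\Big\{0,\;1-\frac{m}{N-|\lambda|^2}\Big\}+O\Big(\frac{\sqrt N\log N}{N-|\lambda|^2}\Big)$$

for all steps $m$ and all eigenvalues with $|\lambda|^2<N$. The same law, with an ellipse in place of the disk, holds for a family that comes arbitrarily close to the Hermitian case. This decay is caused by the off-diagonal row of the Schur form.

We assume exact arithmetic. The results concern the distance $d_m$, not the Ritz pairs, and all random matrices are complex.

## 2. Background

**2.1. Notation.** Let $A\in\mathbb C^{N\times N}$, let $v$ be a unit vector, and put $n=N-1$. We write $\|\cdot\|$ for the 2-norm, $\mathbb P_k$ for the polynomials of degree at most $k$, and $\mathbb K_m=\{p(A)v: p\in\mathbb P_{m-1}\}$. Throughout, $1\le m\le n$ and there is no breakdown, that is, $\mathbb K_N=\mathbb C^N$.

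Let $\lambda$ be a simple eigenvalue with unit eigenvector $u$. Let $\theta_m$ be the angle between $u$ and $\mathbb K_m$, so that $d_m=\sin\theta_m$. In an orthonormal basis that begins with $u$,

$$A=\begin{pmatrix}\lambda&s^H\\0&B\end{pmatrix},\qquad v=\begin{pmatrix}\eta\\ z\end{pmatrix},\qquad w=\begin{pmatrix}1\\ t\end{pmatrix},\quad t^H=s^H(\lambda I-B)^{-1}. \tag{2.1}$$

Here $w$ is the left eigenvector, and $\kappa=\|w\|$ is the condition number of $\lambda$. Put $\alpha=w^Hv$. Absence of breakdown is equivalent to $\alpha\ne0$ together with $z$ being cyclic for $B$.

**2.2. The two bounds.** The *Schur bound* [5, Theorem 4.4] is

$$d_m\le\beta_m:=\frac{\epsilon_m}{|\cos\angle(w,v)|}=\frac{\kappa\,\epsilon_m}{|\alpha|},\qquad \epsilon_m=\min_{p\in\mathbb P_{m-1},\ p(\lambda)=1}\|p(B)z\|. \tag{2.2}$$

Suppose next that $A$ has distinct eigenvalues $\lambda_j$ with unit eigenvectors $u_j$, and that $v=\sum_j\alpha_ju_j$. The *eigenvector bound* [15] is

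$$d_m(u_i)\le\sum_{j\ne i}\Big|\frac{\alpha_j}{\alpha_i}\Big|\ \min_{p\in\mathbb P_{m-1},\ p(\lambda_i)=1}\ \max_{j\ne i}|p(\lambda_j)|. \tag{2.3}$$

The bound for non-normal matrices in [5, Theorem 5.5] depends on the same data.

## 3. The limits of the analysis by Schur vectors

**3.1. The optimal form of the bound.** Apply the Arnoldi process to $B$ and $z$. It produces a Hessenberg matrix $(h_{jk})$ and an orthonormal basis $z_k=\phi_k(B)z$, $k=1,\dots,n$, where $\phi_k$ has degree $k-1$. Define $x_k$ and $y_k$ by

$$\phi_k(A)v=\begin{pmatrix}x_k\\ z_k\end{pmatrix},\qquad y_k=\phi_k(\lambda).$$

Then $x_1=\eta/\|z\|$ and $y_1=1/\|z\|$. The recurrence for the $\phi_k$ gives

$$h_{k+1,k}\,x_{k+1}=\lambda x_k+s^Hz_k-\sum_{j\le k}h_{jk}x_j,\qquad k<n. \tag{3.1}$$

The $y_k$ satisfy the same recurrence without the term $s^Hz_k$.

**Lemma 3.1.** *We have*

$$\cot^2\theta_m=\sum_{k\le m}|x_k|^2,\qquad \epsilon_m^{-2}=\sum_{k\le m}|y_k|^2,\qquad \alpha y_k-x_k=t^Hz_k. \tag{3.2}$$

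*Proof.* Let $p=\sum_{k\le m}c_k\phi_k$. The component of $p(A)v$ along $u$ is $\sum c_kx_k$. Its orthogonal component $p(B)z$ has norm $\|c\|$, and $p(\lambda)=\sum c_ky_k$. The first two identities follow from the Cauchy–Schwarz inequality and its equality case. The third expresses $w^H\phi_k(A)v=\alpha\phi_k(\lambda)$. □

We can now describe all pairs formed by a true convergence curve and the curve of its bound. With $\cot\theta_0=1/\beta_0=0$, put

$$X_k=(\cot^2\theta_k-\cot^2\theta_{k-1})^{1/2},\qquad Y_k=\kappa\,(\beta_k^{-2}-\beta_{k-1}^{-2})^{1/2}.$$

We use a theorem of Greenbaum, Pták and Strakoš [12]. Any $n$ positive nonincreasing numbers are the GMRES residual norms, at steps $0,\dots,n-1$, of some system of order $n$ with arbitrarily prescribed nonzero eigenvalues. An analogue for Ritz values is in [9].

**Theorem 3.2.** *The angles and the Schur bounds satisfy*

$$\sum_{k=1}^n(X_k-Y_k)^2\ \le\ \kappa^2-1\ \le\ \sum_{k=1}^n(X_k+Y_k)^2. \tag{3.3}$$

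*Conversely, let $\kappa\ge1$, $\pi/2\ge\theta_1\ge\dots\ge\theta_n>0$ and $\beta_1\ge\dots\ge\beta_n>0$ satisfy (3.3). Then these values occur for some pair $A,v$. The spectrum of $A$ can be prescribed arbitrarily, provided that $\lambda$ is simple.*

*Proof.* By Lemma 3.1, $X_k=|x_k|$, $Y_k=|\alpha y_k|$ and $\sum_k|\alpha y_k-x_k|^2=\|t\|^2=\kappa^2-1$. This gives (3.3).

For the converse, apply [12] to $B-\lambda I$. We obtain $B$, with the remaining prescribed eigenvalues, and $z$ such that $\epsilon_m=(\beta_m/\beta_1)\sin\theta_1$. In particular $\|z\|=\sin\theta_1$, and $z$ is cyclic because $\epsilon_n>0$. Put $\alpha=\kappa\|z\|/\beta_1$, so that $|\alpha y_k|=Y_k$.

Consider numbers $x_k$ of modulus $X_k$. As their phases vary, $\sum|\alpha y_k-x_k|^2$ takes every value between the two sums in (3.3). Choose phases for which it equals $\kappa^2-1$, and define

$$t^Hz_k=\alpha y_k-x_k,\qquad s^H=t^H(\lambda I-B),\qquad \eta=x_1\|z\|.$$

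Then (2.1) gives $\|v\|=1$, $\|w\|=\kappa$ and $w^Hv=\alpha\neq 0$. By the third identity in (3.2), the chosen $x_k$ are those of the pair $A,v$. The first two identities then give the required $\theta_m$ and $\beta_m$. □

**Corollary 3.3.** *We have $|\cot\theta_m-\kappa/\beta_m|\le\sqrt{\kappa^2-1}$. In particular, if $\beta_m<1$,*

$$\frac{\beta_m}{\kappa+\beta_m\sqrt{\kappa^2-1}}\ \le\ \tan\theta_m\ \le\ \frac{\beta_m}{\kappa-\beta_m\sqrt{\kappa^2-1}}. \tag{3.4}$$

*For every $m$, $\kappa\ge1$ and $0<\beta_m<1$, each side of (3.4) is attained.*

*Proof.* The vectors $(X_k)_{k\le m}$ and $(Y_k)_{k\le m}$ have norms $\cot\theta_m$ and $\kappa/\beta_m$. The inequalities therefore follow from (3.3). For equality, take $X_k=(1\pm\beta_m\sqrt{\kappa^2-1}/\kappa)Y_k$ for $k\le m$ and $X_k=Y_k$ for $k>m$. □

Thus $d_m=(\beta_m/\kappa)(1+O(\beta_m))$ as $\beta_m\to0$, uniformly over all matrices. A small Schur bound can always be improved by the factor $\kappa$, and asymptotically by no more. Maximizing the right side of (3.4) over $\kappa$ gives $\sin\theta_m\le\beta_m$, with the maximum at $\kappa=(1-\beta_m^2)^{-1/2}$. So (2.2) is the best bound in terms of $\beta_m<1$ alone.

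**3.2. The number of eigenvectors covered.** The Schur bound is informative only if $\beta_m<1$. The next proof uses the rescaling of vectors due to Barthe [2] and Forster [10], and includes the short argument for the case needed.

**Theorem 3.4.** *For any $A$ and $v$, the inequality $\beta_m<1$ holds for at most $2m-1$ simple eigenvalues.*

*Proof.* Suppose that it holds for $2m$ of them, with unit right and left eigenvectors $u_j$ and $\hat w_j$. The minimizing polynomials in (2.2) give nonzero vectors $f_j\in\mathbb K_m$ such that

$$\|r_j\|<|\hat w_j^Hf_j|,\qquad r_j=(I-u_ju_j^H)f_j. \tag{3.5}$$

These inequalities are unaffected by rescaling the $f_j$.

Call the dimension of the span of $\{f_j\}_{j\in J}$ the rank of $J$. Choose a minimal nonempty set $J$ whose size is at least twice its rank $r$. Each proper subset of size $i\ge1$ has rank at least $(i+1)/2$. It follows that $|J|=2r$. Taking determinants on the span, define

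$$\Psi(\gamma)=\log\det\Big(\sum_{j\in J}e^{\gamma_j}f_jf_j^H\Big)-\frac12\sum_{j\in J}\gamma_j .$$

Adding a constant to all $\gamma_j$ does not change $\Psi$. Shift and relabel so that $\gamma_1\ge\dots\ge\gamma_{2r}=0$, and select a basis greedily in this order. The sum of the $\gamma_j$ over that basis is

$$\sum_{i<2r}(\gamma_i-\gamma_{i+1})\operatorname{rank}\{1,\dots,i\}\ \ge\ \frac12\sum_j\gamma_j+\frac{\gamma_1}2 .$$

By the Cauchy–Binet formula, $\Psi\ge(\max\gamma_j-\min\gamma_j)/2-C$ with $C$ independent of $\gamma$. Hence $\Psi$ attains its minimum.

At a minimizer, replace $f_j$ by $e^{\gamma_j/2}f_j$ and let $F=[f_j]_{j\in J}$. Vanishing of the gradient says that the orthogonal projector $\Pi$ onto the range of $F^H$ has all diagonal entries equal to $1/2$. Thus $O=2\Pi-I$ is unitary, has zero diagonal, and satisfies $FO=F$.

Let $E=[r_j]_{j\in J}$. Since $\hat w_j^Hu_i=0$ for $i\ne j$,

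$$\hat w_j^Hf_j=\sum_{i\ne j}O_{ij}\,\hat w_j^Hf_i=\hat w_j^HEOe_j .$$

Therefore $\sum_j|\hat w_j^Hf_j|^2\le\|EO\|_F^2=\sum_j\|r_j\|^2$, which contradicts (3.5). □

**Example 1.** Let $A$ be the cyclic shift of order $2m-1$, with $m\ge2$, and let $v=e_1$. Every eigenvector has $\kappa=1$ and $\cos^2\theta_m=m/(2m-1)$. Hence $\beta_m=\tan\theta_m<1$ for all of them, and Theorem 3.4 is sharp.

## 4. The limits of the analysis by eigenvectors

Fix distinct $\lambda_j$ and nonzero $\alpha_j$. Each nonsingular $U=[u_1,\dots,u_N]$ with unit columns defines a matrix $A=U\operatorname{diag}(\lambda_j)U^{-1}$ and a vector $v$ proportional to $\sum\alpha_ju_j$. We have

$$d_m(u_i)=\min_{p\in\mathbb P_{m-1}}\|Ug(p)\|,\qquad g(p)_j=\frac{\alpha_j}{\alpha_i}\big(\delta_{ij}-p(\lambda_j)\big).$$

The triangle inequality, used as in the proof of (2.3), bounds this by

$$\Xi_m(i)=\min_{p\in\mathbb P_{m-1}}\|g(p)\|_1\le1 .$$

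**Theorem 4.1.** *The supremum of $d_m(u_i)$ over all such $U$ equals $\Xi_m(i)$. Moreover, $\Xi_m(i)<1$ for at most $m$ indices $i$.*

*Proof.* Let $\Gamma$ range over the compact convex set of positive semidefinite matrices with unit diagonal. The function $g(p)^H\Gamma g(p)$ is linear in $\Gamma$ and convex in $p$. Its maximum over $\Gamma$ is $\|g(p)\|_1^2$, attained at a matrix of rank one. By the minimax theorem [16], some $\Gamma$ satisfies $g(p)^H\Gamma g(p)\ge\Xi_m(i)^2$ for all $p$. Choosing $U^HU=(1-\varepsilon)\Gamma+\varepsilon I$ gives $d_m(u_i)^2\ge(1-\varepsilon)\Xi_m(i)^2$. This proves the first claim.

If $\Xi_m(i)<1$, a minimizer $p_i$ satisfies

$$\sum_{j\ne i}|\alpha_jp_i(\lambda_j)|<|\alpha_i|\big(1-|1-p_i(\lambda_i)|\big)\le|\alpha_ip_i(\lambda_i)| .$$

On the set of these indices, the matrix $(\alpha_jp_i(\lambda_j))$ is strictly diagonally dominant. The $p_i$ are therefore linearly independent in $\mathbb P_{m-1}$. □

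Thus no bound that holds for all diagonalizable matrices and uses only the data of (2.3) can be smaller than $\Xi_m(i)$. Every such bound is trivial for at least $N-m$ eigenvectors.

## 5. Analysis of Gaussian matrices

From now on $v$ is any fixed unit vector and $A$ has a probability density $\psi$. Almost surely the eigenvalues are simple and there is no breakdown. We denote by $G$ a matrix of independent standard complex Gaussians, with $\mathbb E|G_{ij}|^2=1$.

We use the standard change of variables for the partial Schur form; see [11]. Let $R$ be the block matrix in (2.1), and let $\Phi\ge0$ be measurable and independent of the phase of the eigenvector. Then

$$\mathbb E\sum_j\Phi(A,\lambda_j,u_j)=c_N\!\int\Phi(QRQ^H,\lambda,Qe_1)\,\psi(QRQ^H)\,|\det(B-\lambda I)|^2\,d\lambda\,ds\,dB\,dQ. \tag{5.1}$$

Here $dQ$ is Haar measure on the unitary group, and $c_N$ depends only on $N$.

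**5.1. Perturbations of an arbitrary matrix.** The Jacobian in (5.1) does not involve $s$. This gives a bound for all $N$ eigenvectors at once.

**Proposition 5.1.** *Let $A=A_0+\gamma G/\sqrt N$, where $A_0$ is any fixed matrix and $\gamma>0$. For each $m\ge2$, with probability at least $1-Ne^{-(m-1)/6}$, every eigenvector satisfies*

$$\cot^2\theta_m\ge\frac{\gamma^2}{8\|A\|^2}\,\frac{m-1}{N}.$$

*Proof.* By (3.1), $s^Hz_k=\sum_{j\le k+1}(h_{jk}-\lambda\delta_{jk})x_j$. Hence

$$\sum_{k<m}|s^Hz_k|^2\le\|B-\lambda I\|^2\cot^2\theta_m\le4\|A\|^2\cot^2\theta_m .$$

In (5.1), fix $Q,\lambda,B$. This fixes the $z_k$, and $s$ is then Gaussian with some mean and covariance $\gamma^2I/N$. The Gaussian measure of a ball is largest when the ball is centered at the mean. So the probability that the sum on the left is below $\gamma^2(m-1)/(2N)$ is at most the probability that a Gamma$(m-1)$ variable is below half its mean. By Chernoff's bound this is at most $e^{-(m-1)/6}$. The total mass in (5.1) is $N$, so the expected number of exceptional eigenvectors is at most $Ne^{-(m-1)/6}$. □

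Suppose that $m/N$ and $\gamma/\|A\|$ stay bounded below. Then all $N$ distances stay bounded away from one, although the two bounds cover fewer than $2m$ of them each.

**5.2. The linear law.** For $0\le\tau<1$, the *elliptic Gaussian matrix* is

$$A=\sqrt\tau\,W+\sqrt{1-\tau}\,G,$$

where $W$ is an independent matrix from the Gaussian unitary ensemble with $\mathbb E|W_{ij}|^2=1$. Put $\sigma^2=1-\tau^2$. The density of $A$ is proportional to $\exp\big(-(\operatorname{tr}AA^H-\tau\operatorname{Re}\operatorname{tr}A^2)/\sigma^2\big)$. Define

$$m_*=m_*(\lambda)=N-\frac{(\operatorname{Re}\lambda)^2}{(1+\tau)^2}-\frac{(\operatorname{Im}\lambda)^2}{(1-\tau)^2}.$$

For fixed $\tau$, the elliptic law [14] says that the eigenvalues asymptotically fill the ellipse $m_*>0$ uniformly. In particular, the empirical distribution of the numbers $m_*(\lambda_j)/N$ tends in probability to the uniform distribution on $[0,1]$.

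We say that an event has *overwhelming probability* if it fails with probability at most $e^{-c\log^2N}$, for some $c>0$ and all large $N$. We write $x_+=\max\{x,0\}$. The main result follows.

**Theorem 5.2.** *Let $A$ be an elliptic Gaussian matrix. With overwhelming probability, every eigenpair with $m_*>0$ has the following properties.*

1. *For all $m$,*
$$\Big|\,d_m^2-\Big(1-\frac m{m_*}\Big)_+\Big|\le\frac{C\sqrt N\log N}{\sigma^2\,m_*}.$$
2. *If $m\ge m_*+C\sigma^{-2}\sqrt N\log N$, then $d_m\le\exp\big(-c\,\sigma^2(m-m_*)^2/N\big)$.*

*All constants, including those in the probability estimate, are absolute.*

The proof is in Appendix 1. A random subspace of dimension $m$ captures on average a fraction $m/N$ of the squared norm of a fixed vector. For an eigenvector, the Krylov subspace behaves as if the ambient dimension were $m_*(\lambda)$. When $m_*$ is of order $N$, the error term tends to zero even as $\tau\to1$, provided that $1-\tau\gg N^{-1/2}\log N$.

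The law cannot hold for a normal matrix with the same eigenvalue distribution. For fixed $\tau$ and $m/N\to a\in(0,1)$, Theorem 5.2 and the elliptic law give

$$\frac1N\sum_j\big(1-d_m(u_j)^2\big)\longrightarrow\int_0^1\min\{1,a/x\}\,dx=a+a\log\frac1a$$

in probability. For every normal matrix, the left side equals $m/N$.

**5.3. Comparison with the bounds.** The two bounds detect the exponential phase but miss the linear one.

**Theorem 5.3.** *Fix $\tau\in[0,1)$ and $\delta>0$, and let $A$ be an elliptic Gaussian matrix. With probability tending to one, the following hold for all $m$.*

1. *Every eigenpair with $m\le m_*-\delta N$ has $\beta_m\ge c\sqrt N/\log N$, where $c=c(\tau,\delta)>0$.*
2. *Uniformly over the eigenpairs with $0<m_*\le m-\delta N$, we have $\beta_m=(1+o(1))\,\kappa\,d_m$, and both $\beta_m$ and $\Xi_m$ are exponentially small in $N$.*
3. *We have $\Xi_m(j)=1$ for all but at most $2\delta N$ of the indices with $m_*(\lambda_j)\ge m$.*

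The proof is in Appendix 2. For $\tau=0$, the condition number of a bulk eigenvalue is typically of order $\sqrt N$ [6, 11]. This is then the size of the loss in the Schur bound in part 2.

**Example 2.** Take $\tau=0$, an eigenvalue with $|\lambda|^2\sim N/2$, and $m\sim0.495N$. The true distance tends to $0.1$, while the Schur bound tends to infinity.

## 6. Conclusion

Once the Schur bound is small, dividing it by the condition number of the eigenvalue makes it asymptotically exact. The best general bound in terms of eigenvalues and coefficient ratios is a weighted $\ell_1$ approximation error. At step $m$, the first is informative for at most $2m-1$ eigenvectors and the second for at most $m$. For complex elliptic Gaussian matrices they miss a whole phase of convergence, in which the squared distance falls linearly from one to nearly zero. We have not proved this law for real or non-Gaussian entries.

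## Appendix 1: Proof of Theorem 5.2

Put $L=\log N$ and $\rho=\sqrt N\,L$, and let $N$ be large. We first reduce to a model in which $\lambda$ is fixed. We then exhibit a quadratic quantity that the recurrence (3.1) nearly conserves.

Let $\mathbf P_\lambda$ be the law under which the data in (2.1) are independent, with $B$ elliptic Gaussian of order $n$, $s/\sigma$ a standard complex Gaussian vector, and $(\eta,z)$ uniform on the unit sphere.

**Lemma A.1.** *Consider a property of $(\lambda,s,B,\eta,z)$ that does not depend on the choice of basis in (2.1). Let $\Omega$ be a measurable subset of the disk $|\lambda|\le3\sqrt N$. Suppose that the property fails with $\mathbf P_\lambda$-probability at most $\varepsilon$ for each $\lambda\in\Omega$. Then, with probability at least $1-4N^2\sqrt\varepsilon$, it holds for all eigenvalues of $A$ in $\Omega$.*

*Proof.* The density of $A$ is invariant under unitary similarity. Also

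$$\operatorname{tr}RR^H=|\lambda|^2+\|s\|^2+\operatorname{tr}BB^H,\qquad \operatorname{tr}R^2=\lambda^2+\operatorname{tr}B^2.$$

Put $D=|\det(B-\lambda I)|^2$. By (5.1), the expected number of failures is

$$\int_\Omega\frac{\mathbb E_\lambda[D\,\mathbf 1_{\rm fail}]}{\mathbb E_\lambda D}\,d\nu(\lambda),$$

where $\nu$ is the mean counting measure of the eigenvalues, of total mass $N$. By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E_\lambda D^2\le11N^2(\mathbb E_\lambda D)^2$.

Define the scaled Hermite polynomials by $\pi_0=1$ and $\sqrt{j+1}\,\pi_{j+1}=\lambda\pi_j-\tau\sqrt j\,\pi_{j-1}$. They satisfy $\pi_j'=\sqrt j\,\pi_{j-1}$. Let $K=\sum_{j\le n}|\pi_j|^2$. The formula of Akemann and Vernizzi [1, (2.11) and (4.6)], taken at coinciding points, states that $\mathbb E_\lambda D=n!\,K$ and

$$\mathbb E_\lambda D^2=n!\,N!\,\Big(\sum_{j\le N}|\pi_j|^2\sum_{j\le N}|\pi_j'|^2-\Big|\sum_{j\le N}\pi_j'\bar\pi_j\Big|^2\Big).$$

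Now $\sum_{j\le N}|\pi_j'|^2\le NK$, and the recurrence gives $|\pi_N|^2\le(|\lambda|^2/N+1)K\le10K$. The claim follows. □

For the rest of this appendix we fix $\lambda$ with $m_*>0$ and work under $\mathbf P_\lambda$. Put

$$\mu=\frac{\operatorname{Re}\lambda}{1+\tau}+i\,\frac{\operatorname{Im}\lambda}{1-\tau},\qquad\text{so that}\quad\lambda=\mu+\tau\bar\mu,\quad|\mu|^2=N-m_*,\quad|\lambda|\le2\sqrt N.$$

The next lemma is the usual Householder reduction, given in [8] for $\tau=0$. Write $h_k=h_{k+1,k}$.

**Lemma A.2.** *The Hessenberg matrix of $B,z$ satisfies*

$$h_{k-1,k}=\tau h_{k-1}+\sigma g_{k-1,k},\qquad h_{jk}=\sigma g_{jk}\quad(j<k-1).$$

*Here $h_k^2$ is Gamma$(n-k)$, the $g_{jk}$ and $s^Hz_k/\sigma$ are standard complex Gaussians, and $h_{kk}$ is a centered Gaussian with $\mathbb E|h_{kk}|^2=1$. These variables are independent of each other and of $(\eta,z)$.*

*Proof.* By unitary invariance we may take $z_1=e_1$. Let $c$ be the part of the first column of $B$ below the diagonal. The corresponding part of the first row is $\tau c^H+\sigma g^T$. The vectors $c$ and $g$ are standard Gaussian, and $c$, $g$, $h_{11}$ and the trailing block are independent.

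Rotate the last $n-1$ coordinates so that $c$ becomes $\|c\|e_1$. The rotation depends only on $c$, so it preserves the joint law of $g$ and the trailing block. Repeat on that block. The later rotations fix the first two coordinates and are independent of $g$. Finally, $s$ is independent of $B$ and $(\eta,z)$, and the $z_k$ are orthonormal. □

Set $x_0=0$, $h_0^2=N-1$ and $S_{-1}=S_0=1$. Define

$$S_k=S_0+\sum_{j\le k}|x_j|^2,\qquad V_k=S_k-\tau^2S_{k-1}=\sigma^2S_k+\tau^2|x_k|^2 .$$

By Lemma 3.1, $S_m=d_m^{-2}$. The recurrence (3.1) becomes

$$h_kx_{k+1}=\lambda x_k-\tau h_{k-1}x_{k-1}+\xi_k,\qquad \xi_k=s^Hz_k-\sigma\sum_{j<k}g_{jk}x_j-h_{kk}x_k. \tag{A.1}$$

Let $\mathcal F_{k-1}$ be generated by $(\eta,z)$, the first $k-1$ Hessenberg columns, and the $s^Hz_j$ with $j<k$. It determines $x_1,\dots,x_k$. Given $\mathcal F_{k-1}$, the variable $\xi_k$ is a centered Gaussian in $\mathbb C=\mathbb R^2$ with

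$$\mathbb E\big[|\xi_k|^2\mid\mathcal F_{k-1}\big]=\sigma^2S_{k-1}+|x_k|^2=V_k .$$

As in the lattice form of linear prediction, introduce

$$a_k=\mu x_k-\tau h_{k-1}x_{k-1},\qquad b_k=h_{k-1}x_k-\tau\bar\mu x_{k-1}.$$

Then (A.1) reads $b_{k+1}=a_k+\xi_k$. Standard tail bounds show that, with overwhelming probability, for all $k\le N-2$,

$$|\eta|\le L/\sqrt N,\qquad|h_k^2-(n-k)|\le\rho,\qquad h_k\ge e^{-L^2},\qquad|\xi_k|^2\le L^2V_k. \tag{A.2}$$

**Lemma A.3.** *Let $M_k=|b_{k+1}|^2+(m_*-k-1)V_k$. With overwhelming probability,*

$$|M_m-M_0|\le C\rho\,S_m\qquad\text{for all }1\le m\le N-2.$$

*The same holds with $y_k$ in place of $x_k$ and $S_{-1}=S_0=0$.*

*Proof.* The cross terms in $|a_k|^2$ and $|b_k|^2$ are equal. Therefore

$$|a_k|^2-|b_k|^2=(|\mu|^2-h_{k-1}^2)(|x_k|^2-\tau^2|x_{k-1}|^2)=(|\mu|^2-h_{k-1}^2)(V_k-V_{k-1}).$$

Also $|b_{k+1}|^2=|a_k|^2+V_k+\Delta_k$, where

$$\Delta_k=2\operatorname{Re}(\bar a_k\xi_k)+|\xi_k|^2-V_k$$

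is a martingale difference. Substituting $|\mu|^2=N-m_*$ gives the exact identity

$$M_k-M_{k-1}=\Delta_k-\big(h_{k-1}^2-(N-k)\big)\big(|x_k|^2-\tau^2|x_{k-1}|^2\big).$$

On (A.2), the last terms contribute at most $2\rho S_m$ to $|M_m-M_0|$. It remains to bound $\sum_{k\le m}\Delta_k$.

Fix a level $T=2^jS_1$. Let $\chi_k$ be the indicator of the event $\{S_k\le T,\ h_{k-1}^2\le2N\}$, which belongs to $\mathcal F_{k-1}$. When $\chi_k=1$, we have $V_k\le T$ and $|a_k|^2\le2N|x_k|^2+4N|x_{k-1}|^2$. Hence

$$\sum_k\chi_k\big(|a_k|^2V_k+V_k^2\big)\le7NT^2 .$$

For real $\zeta$ with $|\zeta|V_k\le1/8$, the Cauchy–Schwarz inequality and the Gaussian moment generating functions give

$$\mathbb E\big[e^{\zeta\Delta_k}\mid\mathcal F_{k-1}\big]\le\exp\big(4\zeta^2(|a_k|^2V_k+V_k^2)\big).$$

Take $\zeta=\pm L/(\sqrt N\,T)$ and apply Markov's inequality to the resulting exponential supermartingale. We obtain

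$$\mathbf P_\lambda\Big(\Big|\sum_{k\le m}\chi_k\Delta_k\Big|>29\rho T\Big)\le2e^{-L^2}.$$

Take a union bound over $m$ and $0\le j\le N^2$. On (A.2), the recurrence gives $|x_{k+1}|\le e^{2L^2}\sqrt{S_k}$, so $S_m\le2^{N^2}S_1$. Thus one of these levels satisfies $S_m\le T\le2S_m$. For that level, $\chi_k=1$ for all $k\le m$, and so $|\sum_{k\le m}\Delta_k|\le58\rho S_m$.

For the $y_k$, the term $s^Hz_k$ is absent from $\xi_k$. With $S_0=0$ the conditional variance is again $V_k$, and the proof is unchanged. □

*Proof of Theorem 5.2.* By Lemma A.1, it suffices to deduce both claims from (A.2) and the conclusion of Lemma A.3. We have

$$M_0=(N-1)|x_1|^2+\sigma^2(m_*-1)=\sigma^2m_*+O(L^2).$$

Divide the estimate of Lemma A.3 by $S_k\ge1$. For $1\le k\le N-2$ this yields

$$\sigma^2\big(m_*d_k^2-(m_*-k)\big)=\frac{|b_{k+1}|^2+\tau^2(m_*-k)|x_k|^2}{S_k}+O(\rho). \tag{A.3}$$

*Lower bound in part 1.* For $k\le m_*$, the fraction in (A.3) is nonnegative. Hence $m_*d_k^2\ge(m_*-k)_+-C\rho/\sigma^2$. For $k>m_*$ or $k=N-1$, this inequality is trivial.

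*Upper bound in part 1.* Put $\omega_k=(|x_k|^2+|x_{k-1}|^2)/S_k=1-S_{k-2}/S_k$. Since $|b_{k+1}|^2\le2|a_k|^2+2|\xi_k|^2$, relations (A.2) and (A.3) give

$$\sigma^2\big(m_*d_k^2-(m_*-k)\big)\le C_1(N\omega_k+\rho) \tag{A.4}$$

with an absolute constant $C_1\ge1$. Moreover,

$$\sum_{k\le m}\omega_k\le\sum_{k\le m}\log\frac{S_k}{S_{k-2}}\le2\log S_m. \tag{A.5}$$

Let $\ell=\lceil\sqrt N\rceil$. The required inequality $m_*d_m^2\le(m_*-m)_++C\rho/\sigma^2$ is trivial if $m\le\ell$ or $d_m^2\le1/N$. Otherwise the sum in (A.5) is at most $2L$, so some $k\in[m-\ell,m-1]$ has $\omega_k\le2L/\ell$. By monotonicity and (A.4),

$$m_*d_m^2\le m_*d_k^2\le m_*-m+\ell+3C_1\rho/\sigma^2 .$$

This proves part 1.

*Part 2.* Suppose that $m-m_*\ge4C_1\rho/\sigma^2$. For $(m+m_*)/2\le k\le m-1$, inequality (A.4) gives

$$\omega_k\ge\frac{\sigma^2(m-m_*)}{4C_1N}.$$

There are at least $(m-m_*)/4$ such integers $k$. Since $S_m=d_m^{-2}$, inequality (A.5) gives $\log(1/d_m)\ge\sigma^2(m-m_*)^2/(64C_1N)$. □

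## Appendix 2: Proof of Theorem 5.3

Constants may now depend on $\tau$ and $\delta$.

*Part 1.* Work under $\mathbf P_\lambda$ and apply Lemma A.3 to the $y_k$. In this case

$$S_m=\epsilon_m^{-2},\qquad M_0=\frac{N-1}{\|z\|^2}\le2N,\qquad M_m\ge(\delta N-1)\sigma^2S_m .$$

Hence $2N\epsilon_m^2\ge(\delta N-1)\sigma^2-C\rho$, and so $\epsilon_m\ge c$. The vector $(\eta,z)$ is uniform on the sphere and independent of $w$. Thus $|\cos\angle(w,v)|\le L/\sqrt N$ with overwhelming probability. It follows that $\beta_m\ge c\sqrt N/L$, and Lemma A.1 extends this to all the eigenpairs concerned.

*Part 2.* We first need a crude bound on $\kappa$. Let $|\lambda|\le3\sqrt N$. The norm of the $k$th row of $(B-\lambda I)^{-1}$ is the reciprocal of the distance from the $k$th column of $B-\lambda I$ to the span of the others. Write $B=\sqrt\tau\,W+\sqrt{1-\tau}\,G$, and condition on $W$ and the other columns of $G$. The probability that this distance is below $\varepsilon$ is then at most $\varepsilon^2/(1-\tau)$.

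Take $\varepsilon=e^{-L^2}$. With overwhelming $\mathbf P_\lambda$-probability,

$$\kappa\le1+\|s\|\,\|(B-\lambda I)^{-1}\|\le e^{2L^2}.$$

The standard norm bounds for $W$ and $G$ give $\|A\|\le3\sqrt N$ with overwhelming probability. By Lemma A.1, all the condition numbers $\kappa_j$ are therefore at most $e^{2L^2}$, again with overwhelming probability.

If $0<m_*\le m-\delta N$, Theorem 5.2 gives $d_m\le e^{-cN}$. Thus $\kappa\tan\theta_m$ is exponentially small, and Corollary 3.3 yields $\beta_m=(1+o(1))\kappa d_m$. The rows of $U^{-1}$ have norms $\kappa_j$, so $\|g\|_1\le(\sum_j\kappa_j)\|Ug\|$ for every vector $g$. Hence $\Xi_m\le Ne^{2L^2}d_m$, which is also exponentially small.

*Part 3.* By the elliptic law, with probability tending to one, for every $m$ at least $m-2\delta N$ eigenvalues satisfy $0<m_*\le m-\delta N$. By part 2, each of them has $\Xi_m<1$. Theorem 4.1 allows at most $m$ such indices in all. Hence at most $2\delta N$ of the indices with $m_*\ge m$ have $\Xi_m<1$. □
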